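# The Sample Complexity of Task-dependent Optimal Transport in Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain adaptation (DA) bounds contain a divergence between domains that must be estimated from unlabeled data. Dhouib, Redko and Lartizien (2020) introduced a task-dependent optimal transport (OT) divergence, in which one coupling faces a whole class of classifiers. They suggested that it escapes the curse of dimensionality and left its concentration open. We determine its minimax sample complexity for every bounded hypothesis class, up to logarithmic factors and a constant rescaling of the accuracy. The answer is given by packing numbers of the instance space in the metrics induced by mixtures of classifiers.

The lower bound comes from a theorem that holds for every bounded integral probability metric: no estimator using $n$ observations beats, by more than a constant factor, the worst-case error of the plug-in estimator using $O(n\log^3 n)$ observations. The exponent 3 is optimal. For linear classifiers in dimension $d\ge3$, the transport term needs about $\varepsilon^{-d}$ observations, whatever the estimator.

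## 1. Introduction

A classifier trained on one distribution is often deployed on another, for which only unlabeled data are available. DA theory controls its error there by the source error, an alignment term comparing the two marginal distributions, and a term that cannot be observed. The alignment term may be the $\mathcal H\Delta\mathcal H$-divergence (Ben-David et al., 2010), a discrepancy (Mansour et al., 2009; Zhang et al., 2019) or a Wasserstein distance (Redko et al., 2017). In each case, the practical value of the bound depends on how many observations it takes to estimate that term.

For the Wasserstein distance, this number is exponential in the dimension. Dhouib et al. (2020) proposed a smaller transport cost, which charges only for the displacements that an adversarial classifier can see. They credited its minimax form for the good behaviour of their algorithm in high dimension, and named a concentration inequality for it as future work. The question behind this is when adapting transport to a hypothesis class makes it statistically cheap.

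There are two obstacles. First, the adversary chooses its ground metric after seeing the sample, so bounds for a fixed metric do not apply. Second, a slow plug-in estimator does not prove that estimation is hard, because its bias might be correctable. Lower bounds against all estimators have been obtained for one family of distances at a time, using the explicit form of each. A transport cost defined by an arbitrary class has no such form.

Our contributions are the following.

1. We characterize the minimax sample complexity of the task-dependent transport term for every bounded class (Theorem 1), and give the requested concentration inequality (Proposition 1).
2. We prove that, for every bounded integral probability metric (IPM), the plug-in estimator is optimal up to a factor $\log^3 n$ in the sample size (Theorem 2). This also covers the non-convex term of Dhouib et al., the $\mathcal H\Delta\mathcal H$-divergence, and the Wasserstein distance on any bounded Polish metric space.
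3. We show that the exponent 3 cannot be lowered, even among task-dependent transport costs (Theorem 3).

Section 2 fixes notation and reviews earlier work. Section 3 states the general results, and Section 4 applies them to linear, kernel and binary classifiers. Complete proofs are in the supplementary material that follows the references.

## 2. Preliminary Knowledge

### 2.1. Problem setup and notations

Let $\mathcal X$ be a standard Borel space, and let $P,Q$ be the marginals of the two domains. We write $P_n,Q_n$ for their empirical measures and $\Pi(P,Q)$ for their couplings. Function classes consist of measurable functions, each a pointwise limit of a sequence from a fixed countable subclass. The letters $c,C$ denote positive absolute constants that may change between occurrences.

For a class $\mathcal F$ of functions $\mathcal X\to[-1,1]$, define
$$W_{\mathcal F}(P,Q):=\inf_{\pi\in\Pi(P,Q)}\ \sup_{f\in\mathcal F}\ \mathbb E_{(x,x')\sim\pi}|f(x)-f(x')|.$$
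A class $\mathcal G$ defines the IPM
$$\|P-Q\|_{\mathcal G}:=\sup_{g\in\mathcal G}|\mathbb E_Pg-\mathbb E_Qg|.$$
Its diameter is $D:=\sup_{x,x'}\|\delta_x-\delta_{x'}\|_{\mathcal G}$, and we assume $0<D<\infty$. Lemma 1 shows that $W_{\mathcal F}$ is an IPM.

For any IPM, put
$$r_n:=\sup_P\mathbb E\|P_n-P\|_{\mathcal G},\qquad \mathfrak M_n:=\inf_{\widehat W}\sup_{P,Q}\mathbb E\big|\widehat W-\|P-Q\|_{\mathcal G}\big|.$$
The infimum is over possibly randomized estimators using $n$ observations from each domain. Let $\mathfrak M_n^\circ\le\mathfrak M_n$ be the same risk when the estimator is given $Q$ exactly.

The plug-in estimator $\|P_n-Q_n\|_{\mathcal G}$ has worst-case risk between $r_n$ and $2r_n$. The lower bound is Jensen's inequality at $P=Q$, and the upper bound is the triangle inequality.

### 2.2. Background on alignment terms and their estimation

Let $h$ be a scoring function, $\mathcal H'$ a class of adversaries, and $l^{\rho,\beta}$ the ramp loss that falls from 1 to 0 on $[\rho,\rho+\beta]$. Dhouib et al. (2020) bound the target margin violation rate using the IPM $d^{\rho,\beta}_{h,\mathcal H'}$ generated by the functions $l^{\rho,\beta}(hh')$, $h'\in\mathcal H'$. They then replace this non-convex term by the upper bound
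$$d^{\rho,\beta}_{h,\mathcal H'}(P,Q)\le\frac1\beta W_{h\mathcal H'}(P,Q),\qquad h\mathcal H':=\{hh':h'\in\mathcal H'\}.\tag{1}$$
The empirical version of the right-hand side enters the objective of their algorithm.

For a single ground metric, covering numbers control $r_n$ (Dudley, 1969; Weed & Bach, 2019). Among minimax transport costs, the closest result concerns the subspace robust distance of Paty & Cuturi (2019). Vasan (2025) found its empirical rate in Hilbert space up to a factor $\sqrt{\log\log n}$. That result treats one family of costs and the empirical measure only.

Plug-in upper bounds for general IPMs are standard (Sriperumbudur et al., 2012). Lower bounds for all estimators are known in particular cases.

- For total variation, an optimal estimator with $n$ observations performs like the plug-in estimator with $n\log n$ (Valiant & Valiant, 2011; Jiao et al., 2018).
- For the 1-Wasserstein distance, Niles-Weed & Rigollet (2022) prove the lower bound $(n\log n)^{-1/d}$ when covering numbers are of order $t^{-d}$, $d>2$.
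- Liang (2019a; 2019b) proves near-optimality of plug-in estimation for Wasserstein and Besov IPMs.
- Tolstikhin et al. (2016) treat the maximum mean discrepancy with radial kernels.

We know of no such result for an arbitrary IPM.

Besides textbook facts, we use one published theorem. A set $I\subseteq\{1,\dots,n\}$ is $t$-shattered by $A\subseteq\mathbb R^n$ if there are levels $(s_i)_{i\in I}$ such that, for every $I'\subseteq I$, some $a\in A$ has $a_i\ge s_i+t$ on $I'$ and $a_i\le s_i$ on $I\setminus I'$. Let $\mathrm{fat}(A,t)$ be the largest size of such a set. Rudelson & Vershynin (2006) prove that the uniform entropy integral is equivalent to the integral of $\sqrt{\mathrm{fat}}$. With Dudley's inequality, this gives, for bounded $A$ and independent uniform signs $\epsilon_i$,
$$\mathbb E\sup_{a\in A}\sum_{i=1}^n\epsilon_ia_i\le C\sqrt n\int_0^\infty\sqrt{\mathrm{fat}(A,t)}\,dt.\tag{2}$$

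## 3. Characterizing the Sample Complexity

### 3.1. A formula for every hypothesis class

Each finitely supported probability measure $\mu$ on $\mathcal F$ defines a pseudometric
$$d_\mu(x,x'):=\mathbb E_{f\sim\mu}|f(x)-f(x')|.$$
The *dual packing number* $K(t)$ is the supremum of the integers $k$ such that, for some $\mu$, there are $k+1$ points at pairwise $d_\mu$-distance greater than $t$. Thus $K(t)=0$ exactly when $t\ge D$. Set
$$V(\varepsilon):=\sup_{t\ge\varepsilon}\ (t/\varepsilon)^2K(t),$$
and let $n_{\mathcal F}(\varepsilon)$ be the least $n\ge1$ such that $\mathfrak M_n\le\varepsilon$ for $W_{\mathcal F}$.

**Theorem 1 (Sample complexity).** *For every class $\mathcal F$ and every $0<\varepsilon\le D/2$, with $\ell:=\log(2D/\varepsilon)$,*
$$\frac{c\,V(C\varepsilon)}{\ell^2\log(2+V(C\varepsilon))}\ \le\ n_{\mathcal F}(\varepsilon)\ \le\ C\ell^2\,V(c\varepsilon).$$
*The left side is read as infinite if $V(C\varepsilon)=\infty$. The plug-in estimator achieves the upper bound. The lower bound holds even if one marginal is known exactly.*

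*Proof idea.* Proposition 1 computes the plug-in error from $K$, and Theorem 2 transfers it to all estimators. □

No growth condition on $K$ is assumed. The quantity that matters is the number of *instances* that a mixture of hypotheses can keep apart. Generalization bounds depend instead on the logarithm of the number of *hypotheses* that instances can keep apart. Section 4 shows how far these can differ.

### 3.2. Concentration of the transport term

**Lemma 1 (Dual form).** *Let $\mathcal G_{\mathcal F}$ be the set of functions that are 1-Lipschitz for at least one $d_\mu$. Then*
$$W_{\mathcal F}(P,Q)=\sup_\mu\inf_{\pi\in\Pi(P,Q)}\mathbb E_\pi d_\mu=\|P-Q\|_{\mathcal G_{\mathcal F}}.$$

**Proposition 1 (Plug-in error).** *For $W_{\mathcal F}$ and every $n\ge1$,*
$$c\,\sup_{t>0}\,t\sqrt{\min\{1,K(t)/n\}}\ \le\ r_n\ \le\ C\int_0^D\sqrt{\min\{1,K(t)/n\}}\,dt.\tag{3}$$
*With probability at least $1-\delta$, simultaneously for all subclasses $\mathcal F'\subseteq\mathcal F$,*
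$$|W_{\mathcal F'}(P_m,Q_n)-W_{\mathcal F'}(P,Q)|\le r_m+r_n+D\sqrt{\tfrac12\big(\tfrac1m+\tfrac1n\big)\log\tfrac1\delta}.\tag{4}$$

*Proof idea.* If $\mathcal G_{\mathcal F}$ shatters a set, each sign pattern may use its own metric. The average of these metrics is again some $d_\mu$, and it separates all the points. So $K$ bounds the shattering dimension, and (2) applies. □

Taking $\mathcal F=\{hh':h\in\mathcal H,h'\in\mathcal H'\}$ makes (4) uniform over the learned classifier $h\in\mathcal H$.

For one metric, the link between shattering and packing was used by Gottlieb et al. (2014). For binary classes, dual packings underlie the low-crossing spanning trees of Chazelle & Welzl (1989). Indeed, $W_{\mathcal F}$ is then a fractional crossing number between two point sets.

### 3.3. A lower bound for every integral probability metric

**Theorem 2 (Near-optimality of the plug-in estimator).** *Consider any IPM of diameter $D$. If $N\ge2$, $0<r\le r_N$ and*
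$$N\ge C\,n\,\log N\,\log^2(2D/r),$$
*then $\mathfrak M_n^\circ\ge c\,r$. In particular, for every $n\ge1$,*
$$c\,r_{\lceil Cn\log^3(2n)\rceil}\ \le\ \mathfrak M_n^\circ\ \le\ \mathfrak M_n\ \le\ 2r_n.\tag{5}$$

*Proof idea.* Take $N$ points on which random signs have a large norm, and give them independent Student weights. Repeatedly erase a fixed fraction of the weights and enlarge the rest so as to preserve their variance. After $O(\log(2D/r))$ rounds the expected norm has halved, so it drops noticeably in some round. We then show that the weights before and after any one round can be realized as perturbations of a known distribution that $n$ observations cannot tell apart. □

Comparing two priors that look alike to the statistician is the method of Lepski et al. (1999), Cai & Low (2011) and Wu & Yang (2016). It normally requires evaluating the functional under both priors. The telescoping step avoids that evaluation, which is why the norm can be arbitrary.

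At constant accuracy, Theorem 2 loses a single logarithm. It then recovers the optimal lower bound $k/\log k$ for total variation on $k$ symbols. One logarithm also suffices under polynomial growth, where we obtain the bound of Niles-Weed & Rigollet (2022) for minimax transport.

**Corollary 1.** *Suppose that $(a/t)^d-1\le K(t)\le(A/t)^d$ for all $t>0$, with $d\ge3$. Then $r_n\asymp n^{-1/d}$ and*
$$(n\log 2n)^{-1/d}\lesssim\mathfrak M_n^\circ\le\mathfrak M_n\lesssim n^{-1/d},$$
*with constants depending only on $a$ and $A$.*

These cases might suggest that one logarithm is always the most an estimator can gain. This is false.

**Theorem 3 (Optimality of the exponent).** *For every sufficiently large $n$, there is a class $\mathcal F$ on a finite set such that $W_{\mathcal F}$ satisfies*
$$\mathfrak M_n\le C\,\frac{\log\log n}{\log^{3/2}n}\sqrt{\frac Nn}\ r_N\qquad\text{for all }N\ge n.$$
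*Hence the factor $\log^3(2n)$ in (5) cannot be replaced by any factor that is $o(\log^3n/(\log\log n)^2)$.*

*Proof idea.* For a suitable class of linear functions, $W_{\mathcal F}$ is the $\ell_p$ distance with $p$ slightly below 2. The low frequencies of $z\mapsto|z|^p$ can be estimated without bias. Its high frequencies carry the small factor $2-p$. □

## 4. Application to Classification

We now return to the term $W_{h\mathcal H'}$ in (1).

### 4.1. Linear classifiers and similarity induced spaces

The algorithm of Dhouib et al. (2020) uses a linear classifier and $\ell_1$-bounded linear adversaries, acting on similarity features.

**Proposition 2.** *Let $h(x)=\langle w,x\rangle$ and $\mathcal F=h\mathcal H'$.*

*(a) Let $\mathcal X=[-1,1]^d$ with $d\ge3$, let $\|w\|_1=1$, and let $\mathcal H'=\{\langle v,\cdot\rangle:\|v\|_1\le1\}$. Then*
$$c\,(n\log2n)^{-1/d}\le\mathfrak M_n\le C\,n^{-1/d}.$$
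*The plug-in error is at most $Cn^{-1/d}$ in expectation even after taking the supremum over $\|w\|_1\le1$.*

*(b) Let $\mathcal X$ and $\mathcal H'$ both be the unit ball of an infinite-dimensional separable Hilbert space, and let $\|w\|=1$. Then $\mathfrak M_n\asymp1/\sqrt{\log2n}$.*

*Proof idea.* Volume estimates give $K$ in (a). Sudakov's inequality and a binary code give it in (b). □

The constants in (a) do not depend on $d$, so a small constant accuracy already requires exponentially many observations. This holds for every nonzero linear $h$ after normalization.

In the same setting, the contraction inequality shows that the left side of (1) is estimable with error $O(\beta^{-1}\sqrt{\log(2d)/n})$. The curse of dimensionality therefore enters at the step (1). For data known to lie in a subset of $\mathcal X$, Theorem 1 applies to the restricted class and says when the curse is avoided.

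### 4.2. Binary classifiers

For a class $\mathcal H'$ of $\pm1$-valued functions, let $\Gamma(m)$ be the largest number of patterns $(h_1'(x),\dots,h_m'(x))$ produced by $m$ hypotheses. Its dual VC density is $k^*:=\limsup_m\log\Gamma(m)/\log m$.

**Proposition 3.** *Let $h$ be $\pm1$-valued, and let $\mathcal F=h\mathcal H'$ contain a nonconstant function. Then*
$$\limsup_{\varepsilon\to0}\frac{\log n_{\mathcal F}(\varepsilon)}{\log(1/\varepsilon)}=\max\{2,k^*\}.$$
*Halfspaces in $\mathbb R^d$ have $k^*=d$. For every $v\ge1$, some class of VC dimension at most $v$ has $k^*=2^{v-1}$.*

*Proof idea.* Distinct patterns form a packing. Conversely, a few hypotheses drawn from $\mu$ distinguish all the points of a $d_\mu$-packing. □

For VC dimension $v$, the non-convex term needs $O(v/\varepsilon^2)$ observations. For its transport relaxation, the exponent of $1/\varepsilon$ can itself be exponential in $v$.

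## 5. Conclusion and Future Perspectives

The statistical cost of task-dependent transport is governed by dual packing numbers. Changing the estimator can save at most three logarithmic factors in the sample size, and the same limit holds for every bounded IPM.

Some gaps remain. Theorems 2 and 3 differ by a factor $(\log\log n)^2$, and Theorem 1 does not identify the logarithmic factors for a given class. Our results are also worst-case over distributions. A characterization for each pair of domains would say more about the data sets on which the algorithm of Dhouib et al. succeeds.

# Supplementary Material

Fix $x_0\in\mathcal X$ and subtract $g(x_0)$ from every test function $g$. This leaves the IPM unchanged and extends it to a seminorm $\|\cdot\|$ on finite signed measures, with $\|\delta_x\|\le D$ for all $x$. Symmetrization gives
$$r_n\le\frac2n\sup_{x_1,\dots,x_n}\mathbb E\Big\|\sum_{i=1}^n\epsilon_i\delta_{x_i}\Big\|.\tag{6}$$
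For a finite measure $\theta$ on $\mathbb R$, write $\hat\theta(\omega)=\int e^{\mathrm i\omega y}\,d\theta(y)$.

## A. Proofs of Lemma 1 and Proposition 1

**Lemma 1.** By dominated convergence, passing to the countable subclass does not change $W_{\mathcal F}$. For a countable class, map $x$ to $(f(x))_f$ in the compact metrizable space $[-1,1]^{\mathcal F}$. Couplings of the two image measures form a weakly compact convex set, and each lifts to $\Pi(P,Q)$ by disintegration.

The cost $\mathbb E_\pi d_\mu$ is affine in each argument and continuous in $\pi$. The minimax theorem exchanges $\inf_\pi$ and $\sup_\mu$, and Kantorovich–Rubinstein duality gives the second equality. Allowing mixtures over the full class does not change the result, since each gives a cost at most $W_{\mathcal F}$.

The test functions needed are continuous functions of finitely many members of the countable subclass. A countable family of them therefore suffices, which settles measurability. □

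**Proposition 1, upper bound.** Suppose $x_1,\dots,x_k$ are $t$-shattered with levels $s_i$. For each $\sigma\in\{\pm1\}^k$, choose a witness $g_\sigma$ that is 1-Lipschitz for some $d_{\mu_\sigma}$. Let $\mu$ be the average of the $\mu_\sigma$. Then
$$d_\mu(x_i,x_j)\ge\mathbb E_\sigma|g_\sigma(x_i)-g_\sigma(x_j)|.$$
For distinct $i,j\ge1$, the difference is at least $s_i-s_j+t$ on a quarter of the patterns and at most $s_i-s_j-t$ on another quarter. Hence $d_\mu(x_i,x_j)\ge t/2$. Similarly, $d_\mu(x_i,x_0)\ge\mathbb E_\sigma|g_\sigma(x_i)|\ge t/2$.

Thus $k\le K(t/3)$. On $n$ points we also have $k\le n$, so (2) gives, for any $x_1,\dots,x_n$,
$$\mathbb E\Big\|\sum_{i=1}^n\epsilon_i\delta_{x_i}\Big\|\le Cn\int_0^D\sqrt{\min\{1,K(t)/n\}}\,dt.\tag{7}$$
Now apply (6).

**Lower bound.** Let $k=\min\{K(t),n\}\ge1$, and let $P$ be uniform on $k+1$ points separated by more than $t$ in some $d_\mu$. Then $W_{\mathcal F}(P_n,P)\ge t\,\mathrm{TV}(P_n,P)$.

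Each count is binomial with variance $s^2\ge n/(4k)\ge1/4$, and its fourth central moment is at most $Cs^4$. By Hölder's inequality, its mean absolute deviation is at least $cs$. Summing gives $\mathbb E\,\mathrm{TV}(P_n,P)\ge c\sqrt{k/n}$.

**Concentration.** The left side of (4) is at most $W_{\mathcal F}(P_m,P)+W_{\mathcal F}(Q_n,Q)$. This sum has bounded differences $D/m$ and $D/n$, so McDiarmid's inequality applies. □

## B. Proof of Theorem 2

### B.1. Two lemmas

Let $\xi$ have the law $\nu$ with density $\frac2\pi(1+y^2)^{-2}$. Then $\mathbb E|\xi|=2/\pi$ and $\mathbb E\xi^2=1$. Also $\hat\nu(\omega)=\varphi(|\omega|)$, where $\varphi(z)=(1+z)e^{-z}$.

**Lemma 2.** *There are a constant $\kappa\in(1,2)$ and random variables $S\ge1$, $Y^0$, $Y^1$ such that:*

1. *$SY^0$ has the law of $\xi$, and $SY^1$ has the law of $\kappa B\xi$, where $B$ is an independent Bernoulli variable of mean $\kappa^{-2}$;*
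2. *$\mathbb ES^2$, $\mathbb E|Y^0|^6$ and $\mathbb E|Y^1|^6$ are finite;*
3. *given $S$, the characteristic functions of $Y^0$ and $Y^1$ agree on $[-1,1]$.*

*Proof.* Let $\nu'$ be the law of $\kappa B\xi$, and put $\theta=\nu'-\nu$. Then $\hat\theta(\omega)=\Theta(|\omega|)$, where
$$\Theta(z)=\kappa^{-2}(\varphi(\kappa z)-1)-(\varphi(z)-1).$$
The terms of degree at most two vanish. The Taylor series gives $|\Theta(z)|\le C(\kappa-1)|z|^3$ for complex $|z|\le5$, uniformly in $\kappa\in(1,2)$.

We use a Littlewood–Paley decomposition. Fix a smooth even function $\chi$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Define real signed measures $\theta_i$ by
$$\hat\theta_0=(1-\chi)\hat\theta,\qquad\hat\theta_i(\omega)=\big(\chi(2^{i-1}\omega)-\chi(2^i\omega)\big)\hat\theta(\omega)\quad(i\ge1).$$
Each $\hat\theta_i$ vanishes on $[-2^{-i},2^{-i}]$.

For $i\ge1$, the function $\omega\mapsto\hat\theta_i(2^{-i}\omega)$ is supported in $1\le|\omega|\le4$. By Cauchy's estimates, its derivatives of order at most eight are bounded by $C(\kappa-1)8^{-i}$. Fourier inversion and integration by parts show that $\theta_i$ has a density bounded in absolute value by
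$$C(\kappa-1)\,16^{-i}\,(1+2^{-i}|y|)^{-8}.\tag{8}$$
For $i=0$, the function
$$\hat\theta_0-(1-\kappa^{-2})=(1-\chi)\big(\kappa^{-2}\varphi(\kappa|\omega|)-\varphi(|\omega|)\big)-(1-\kappa^{-2})\chi$$
is Schwartz, with each seminorm of order $\kappa-1$. So $\theta_0$ is the positive atom $(1-\kappa^{-2})\delta_0$ plus a density satisfying (8).

Consequently $\sum_i\theta_i$ converges in total variation, and comparing Fourier transforms shows that its sum is $\theta$. Since $\hat\theta_i(0)=0$, the positive and negative parts $\theta_i^\pm$ have a common mass $\pi_i\le C8^{-i}$.

The sum of (8) over $i\ge0$ is at most $C(\kappa-1)(1+|y|)^{-4}$. Fix $\kappa$ so close to 1 that this is below the density of $\nu$. Then $\nu_*:=\nu-\sum_i\theta_i^-$ is a positive measure, and
$$\nu=\nu_*+\sum_i\theta_i^-,\qquad\nu'=\nu_*+\sum_i\theta_i^+.$$

With probability $\pi_i$, set $S=2^i$ and draw $SY^0\sim\theta_i^-/\pi_i$ and $SY^1\sim\theta_i^+/\pi_i$. With the remaining probability, draw $z$ from normalized $\nu_*$, and set $S=1+|z|$ and $Y^0=Y^1=z/S$.

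Properties 1 and 3 hold by construction. For property 2, we have $\mathbb ES^2\le\sum_i4^i\pi_i+\mathbb E(1+|\xi|)^2<\infty$, and (8) bounds both sixth moments by $1+C\sum_i8^{-i}$. □

From now on, $\kappa$ and these moments are absolute constants. The next lemma adapts the classical Bernstein–Akhiezer argument for approximating functions that are analytic in a strip.

**Lemma 3.** *Suppose the characteristic functions of $Y$ and $Y'$ agree on $[-1,1]$. For all $a\in\mathbb R$ and $b>0$, the mixed Poisson laws with random means $(a+bY)^2$ and $(a+bY')^2$ are within $8\exp(-1/(16b^2))$ in total variation.*

*Proof.* Put $\tau=1/(4b^2)$. The claim is trivial unless $\tau\ge1$. Let $\theta$ be the difference of the laws of $Y$ and $Y'$, and let
$$L_k(z)=e^{-(a+bz)^2}(a+bz)^{2k}/k!.$$
For real $y$, summing the exponential series gives $\sum_k|L_k(y\pm\mathrm i\tau)|=e^{2b^2\tau^2}=e^{\tau/2}$.

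The function $1/(2\cosh\tau\omega)$ is decreasing and convex on $[1,\infty)$. Extend it to $[0,1]$ by its tangent at 1, and then evenly to $\mathbb R$. By Pólya's criterion, the extension is $\hat\zeta$ for a positive measure $\zeta$ of mass $\hat\zeta(0)\le(1+\tau)e^{-\tau}$. Since $\hat\theta$ vanishes on $[-1,1]$,
$$2\cosh(\tau\omega)\,\hat\zeta(\omega)\,\hat\theta(\omega)=\hat\theta(\omega)\qquad\text{for all }\omega.$$
Each $L_k$ is a polynomial times a Gaussian, so its Fourier inversion formula holds at complex arguments. Therefore
$$\int L_k\,d\theta=\int\big(L_k(y+\mathrm i\tau)+L_k(y-\mathrm i\tau)\big)\,d(\theta*\zeta)(y).$$
The measure $|\theta*\zeta|$ has mass at most $2(1+\tau)e^{-\tau}$. Hence
$$\frac12\sum_k\Big|\int L_k\,d\theta\Big|\le2(1+\tau)e^{-\tau/2}\le8e^{-\tau/4}.\qquad\square$$

### B.2. The lower bound

Rescale so that $D=1$.

**Step 1: a round in which the norm drops.** By (6), there are points $x_1,\dots,x_N$ with $\mathbb E\|\sum_i\epsilon_i\delta_{x_i}\|\ge Nr/3$. For $j\ge0$, define
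$$Z_j=\frac{\kappa^j}{\sqrt N}\sum_{i=1}^NB_i\xi_i\delta_{x_i},\qquad\psi_j=\mathbb E\|Z_j\|,$$
where the $B_i$ are Bernoulli of mean $\kappa^{-2j}$, the $\xi_i$ are copies of $\xi$, and all are independent. Jensen's inequality, the triangle inequality and the Efron–Stein inequality give, respectively,
$$\psi_0\ge r\sqrt N/5,\qquad\psi_j\le\sqrt N\kappa^{-j},\qquad\mathrm{Var}\|Z_j\|\le1.\tag{9}$$

Let $J\ge1$ be any integer with $\psi_J\le\psi_0/2$. By (9), we may take $J\le C\log(2/r)$. It therefore suffices to prove
$$N\ge CnJ^2\log N\quad\Longrightarrow\quad\mathfrak M_n^\circ\ge cr.\tag{10}$$

Choose $x,x'$ with $\|\delta_x-\delta_{x'}\|\ge1/2$. Taking $Q=\delta_{x'}$ and $P$ supported on $\{x,x'\}$ embeds the estimation of a Bernoulli mean, so $\mathfrak M_n^\circ\ge c/\sqrt n$. This proves (10) when $r\sqrt N\le C_0J$, where $C_0$ is an absolute constant fixed below. Assume from now on that $r\sqrt N>C_0J$.

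Put $\psi^*=\max_{j\le J}\psi_j$ and $\lambda_j=\kappa^{-j/2}+1/J$. Between its maximum and the index $J$, the sequence $\psi_j$ falls by at least $\psi^*/2$. Since $\sum_{j<J}\lambda_j\le C$, some $j<J$ satisfies
$$\psi_j-\psi_{j+1}\ge c\lambda_j\psi^*.\tag{11}$$
Fix this $j$.

**Step 2: two priors.** Under hypothesis $e\in\{0,1\}$, let the pairs $(S_i,Y_i)$ be independent copies of $(S,Y^e)$. Let the $B_i$ be independent Bernoulli variables of mean $\kappa^{-2j}$, independent of these pairs. By Lemma 2, $m_2:=\mathbb E(Y^e)^2$ does not depend on $e$.

Fix $c_1>0$ with $c_1^2(\mathbb ES^2+m_2)\le1/200$. For a constant $c_2\le c_1/2$ chosen below, set
$$u=\frac{c_1\kappa^j}{\sqrt N},\qquad v=\frac{c_2}{\lambda_j\sqrt N}.$$
Since $\lambda_j^2\ge\kappa^{-j}$ and $1/J\le\lambda_j\le2$,
$$v/u\le(c_2/c_1)\lambda_j\le1,\qquad v\le c_2J/\sqrt N.\tag{12}$$

For $1\le i\le N$, define
$$p_i=B_i(uS_i+vY_i)^2,\qquad q_i=B_i(u^2S_i^2+v^2m_2),$$
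and put $p_0=q_0=\max\{1/2,\,1-\sum_{i\ge1}q_i\}$. Let $\tilde P=\sum_{i\ge0}p_i\delta_{x_i}$ and $\tilde Q=\sum_{i\ge0}q_i\delta_{x_i}$, and let $P,Q$ be their normalizations. The measure $Q$ depends only on the variables $B_i,S_i$.

We have $\mathbb E\sum_{i\ge1}q_i\le1/200$. So with probability at least $0.99$, $\tilde Q$ has mass one. On that event, because $\|P\|\le1$,
$$\big|\|P-Q\|-\|\tilde P-\tilde Q\|\big|\le\|P-\tilde P\|\le\Big|\sum_i(p_i-q_i)\Big|.\tag{13}$$

**Step 3: the distance separates the priors.** For $i\ge1$, the differences
$$p_i-q_i=B_i\big(2uvS_iY_i+v^2(Y_i^2-m_2)\big)$$
are independent and centered. Their total variance is at most $CN\kappa^{-2j}u^2v^2\le Cv^2$. Thus the right side of (13) has expectation at most $Cv$.

Moreover,
$$\tilde P-\tilde Q=2c_1v\,Z+c_1\frac{v^2}u\,R,\qquad R=\frac{\kappa^j}{\sqrt N}\sum_iB_i(Y_i^2-m_2)\delta_{x_i},$$
where $Z$ has the law of $Z_{j+e}$, by property 1 of Lemma 2.

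To bound $R$, note that $\mathbb P(Y_i^2>s)\le Cs^{-3}$, while $\mathbb P(|\xi|>s)\ge cs^{-3}$ for $s\ge1$. Hence $Y_i^2$ is stochastically dominated by $C(1+|\xi|)$. Symmetrization and the contraction principle give
$$\mathbb E\|R\|\le\frac{C\kappa^j}{\sqrt N}\,\mathbb E\Big\|\sum_i\epsilon_iB_i(1+|\xi_i|)\delta_{x_i}\Big\|\le C\psi_j.$$
The last step uses Jensen's inequality to bound the part with coefficients 1 by $\pi/2$ times the part with coefficients $|\xi_i|$.

Combining these estimates with (9) and (12),
$$\mathbb E\Big[\big|\|\tilde P-\tilde Q\|-2c_1v\psi_{j+e}\big|+\Big|\sum_i(p_i-q_i)\Big|\Big]\le Cv(1+c_2\lambda_j\psi^*),\tag{14}$$
with $C$ independent of $c_2$ and $C_0$.

Let $\Lambda=2c_1v(\psi_j-\psi_{j+1})$. By (11), $\Lambda\ge cv\lambda_j\psi^*$. Also $\lambda_j\psi^*\ge r\sqrt N/(5J)\ge C_0/5$. Fix $c_2$ small and $C_0$ large so that (14) is at most $\Lambda/400$. By Markov's inequality and (13), under hypothesis $e$,
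$$\mathbb P\Big(\big|\|P-Q\|-2c_1v\psi_{j+e}\big|\le\Lambda/4\Big)\ge0.98.\tag{15}$$
The definition of $v$ gives $\Lambda\ge c\psi^*/\sqrt N\ge cr$.

**Step 4: the data do not separate the priors.** Reveal all the $B_i,S_i$, together with conditionally independent Poisson counts of means $20np_i$, for $0\le i\le N$. The variables $B_i,S_i$ have the same law under both hypotheses. Given them, the counts are independent, and the count of index 0 has the same law under both.

For each $i\ge1$ with $B_i=1$, apply Lemma 3 with $a=\sqrt{20n}\,uS_i$ and $b=\sqrt{20n}\,v$. The two laws of the revealed data are then within
$$8N\exp\big(-1/(320nv^2)\big)\le1/2$$
in total variation, by (12) and the assumption in (10).

Since $p_0\ge1/2$, the total count is at least $n$ with probability at least $0.99$. On that event, order the counted points at random and keep the first $n$. This produces an i.i.d. sample from $P$. The revealed data also determine $Q$.

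Suppose an estimator had worst-case risk below $\Lambda/400$. Its error would be below $\Lambda/4$ with probability at least $0.99$. By (15), rounding it to the nearer of $2c_1v\psi_j$ and $2c_1v\psi_{j+1}$ would identify $e$ with probability at least $0.96$ under each hypothesis. This contradicts the total variation bound. Hence $\mathfrak M_n^\circ\ge\Lambda/400\ge cr$, which proves (10).

Finally, a distribution on two points shows that $r_N\ge c/\sqrt N$, so $\log(2/r_N)\le C\log N$. Taking $r=r_N$ and $N=\lceil Cn\log^3(2n)\rceil$ with $C$ large proves (5). □

## C. Proofs of Theorem 1 and Corollary 1

**Theorem 1.** For $t\ge s$ we have $K(t)\le V(s)s^2/t^2$. So for $0<s<D$, (3) gives
$$r_n\le Cs\big(1+\log(D/s)\sqrt{V(s)/n}\big).$$
Take $s=c\varepsilon$ and $n=\lceil V(s)\log^2(D/s)\rceil$. Then $2r_n\le\varepsilon$. Since $V(s)\ge1$, this proves the upper bound.

For the lower bound, take $s=C\varepsilon$ and any integer $2\le N<V(s)$. Some $t\ge s$ has $t^2K(t)\ge s^2N$, so (3) gives $r_N\ge cs$. Apply Theorem 2 with $r=cs$. If the constant in $s$ is large enough, then $\mathfrak M_n^\circ>\varepsilon$ whenever $n\le cN/(\ell^2\log N)$.

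If $4\le V(s)<\infty$, choose $N\ge V(s)/2$. If $V(s)=\infty$, let $N\to\infty$. If $V(s)<4$, the claim follows from $n_{\mathcal F}(\varepsilon)\ge1$. □

**Corollary 1.** Splitting the integral in (7) at $t=An^{-1/d}$ shows that the left side of (7) is at most $CAn^{1-1/d}$, for all $n$ and all points. Hence $r_n\le CAn^{-1/d}$. Taking $t=a(n+1)^{-1/d}$ in (3) gives $r_n\ge can^{-1/d}$.

Run Step 1 with $r=caN^{-1/d}$. Write $|\xi_i|=\int_0^\infty\mathbf 1\{|\xi_i|>s\}\,ds$, and apply the preceding bound to the indices with $B_i|\xi_i|>s$. By Jensen's inequality,
$$\psi_j\le\frac{CA\kappa^j}{\sqrt N}\int_0^\infty\big(N\kappa^{-2j}\,\mathbb P(|\xi|>s)\big)^{1-1/d}ds\le CA\,N^{1/2-1/d}\kappa^{-j/3}.$$
So $J$ can be chosen to depend only on $A/a$. Then (10) applies with $N$ of order $n\log2n$. □

## D. Proof of Theorem 3

**The class.** Let $k=\lfloor\sqrt n\rfloor$. Define $\alpha$ by $k^\alpha=\log^4n$, and $p$ by $1/p=1/2+\alpha$. For large $n$, we have $\alpha\asymp\log\log n/\log n$, $3/2\le p<2$ and $2-p\le4\alpha$.

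On $\mathcal X=\{1,\dots,k\}$, let $\mathcal F$ be the unit ball of the norm dual to $\ell_p$. Clearly $W_{\mathcal F}(P,Q)\ge\|P-Q\|_p$. A coupling that leaves $\min(P,Q)$ in place costs at most $\sum_i|P_i-Q_i||f_i|$ against $f$. By Hölder's inequality, $W_{\mathcal F}(P,Q)=\|P-Q\|_p$.

For uniform $P$ and $N\ge n$, the binomial estimate in Section A gives
$$r_N\ge k^{1/p-1}\,\mathbb E\|P_N-P\|_1\ge ck^\alpha/\sqrt N.$$
It therefore suffices to achieve risk $O(\eta)$, where
$$\eta:=\frac{\alpha k^\alpha}{\sqrt{n\log n}}\ge\frac{\log^2n}{\sqrt n}.$$

**Preparation.** Replace each observation by a uniform symbol with probability $1/2$. This halves the distance and lets us assume $P_i,Q_i\ge1/(2k)$. Put $z_i=P_i-Q_i$ and $s_i=P_i+Q_i$.

Use half of the data to form empirical estimates $\hat s_i$ of $s_i$, with $\sum_i\hat s_i=2$. From each remaining half-sample, use an independent Poisson number of observations, with mean $m=n/4$.

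Except with probability $Cke^{-c\sqrt n}$, all the $\hat s_i$ are within a factor 2 of $s_i$ and enough observations are available. We clip the final estimate to $[0,2]$, so these failures contribute $o(\eta)$ to the risk. We may thus fix accurate $\hat s_i$ and work with independent counts $U_i\sim\mathrm{Poi}(mP_i)$ and $U_i'\sim\mathrm{Poi}(mQ_i)$.

It is enough to estimate separately the $\ell_p$ norms of $z$ on the heavy symbols, for which $\hat s_i>k^{-1/2}$, and on the remaining light symbols.

**Heavy symbols.** There are at most $2\sqrt k$ of these. The plug-in estimate based on $(U_i-U_i')/m$ has expected error at most
$$(2\sqrt k)^\alpha\sqrt{2/m}\le C\log^2n/\sqrt n\le C\eta.$$

**Light symbols.** All sums below run over light symbols. Let $a^p=\sum_i|z_i|^p$. We use the identity
$$|z|^p=\gamma_p\int_0^\infty(1-\cos\omega z)\,\omega^{-1-p}\,d\omega,\qquad\gamma_p\le3(2-p),$$
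where the bound on $\gamma_p$ follows from $1-\cos\omega\ge\omega^2/3$ on $[0,1]$. In the spirit of Lepski et al. (1999), we estimate a truncation without bias. Define
$$T_i(\omega)=\Big(1+\frac{\mathrm i\omega}m\Big)^{U_i}\Big(1-\frac{\mathrm i\omega}m\Big)^{U_i'},\qquad\Omega_i^2=\frac{m\log k}{100\,\hat s_i},$$
$$\widehat A_i=\gamma_p\int_0^{\Omega_i}\big(1-\mathrm{Re}\,T_i(\omega)\big)\,\omega^{-1-p}\,d\omega,\qquad\widehat A=\sum_i\widehat A_i.$$
Write $\sigma_i^2=s_i/m$ and $t=\omega^2\sigma_i^2$. The Poisson generating function gives
$$\mathbb ET_i=e^{\mathrm i\omega z_i},\qquad\mathbb E|T_i|^2=e^t,\qquad\mathbb ET_i^2=e^{2\mathrm i\omega z_i-t}.$$

*Bias.* We have $1-\cos y\le2|y|^{p-1}$. Two applications of Hölder's inequality then give
$$0\le a^p-\mathbb E\widehat A\le2\gamma_p\sum_i\frac{|z_i|^{p-1}}{\Omega_i}\le2\gamma_p\,a^{p-1}k^\alpha\Big(\sum_i\Omega_i^{-2}\Big)^{1/2}\le C\eta\,a^{p-1}.$$

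*Variance.* The three moments above give
$$\mathrm{Var}(\mathrm{Re}\,T_i)=\cosh t-1+(1-e^{-t})\sin^2(\omega z_i)\le t^2e^t+t\min\{1,\omega^2z_i^2\}.$$
For $\omega\le\Omega_i$ we have $t\le(\log k)/50$. Minkowski's integral inequality therefore yields
$$\mathrm{sd}(\widehat A_i)\le C\big(k^{1/100}\sigma_i^2\Omega_i^{2-p}+\sigma_i|z_i|^{p-1}\big)\le C\big(k^{1/50}\sigma_i^p+\sigma_ia^{p-1}\big).$$
Here $\gamma_p$ cancels the factor $1/(2-p)$ produced by integrating near zero.

Light symbols satisfy $s_i\le2k^{-1/2}$, and $\sum_is_i\le2$. Hence $\sum_i\sigma_i^{2p}\le Cn^{-p}k^{-1/4}$ and $\sum_i\sigma_i^2\le C/n$. By independence,
$$\mathrm{sd}(\widehat A)\le C\big(n^{-p/2}+a^{p-1}n^{-1/2}\big).$$
Together with the bias bound, this gives $\mathbb E|\widehat A-a^p|\le C(\eta^p+\eta a^{p-1})$.

Finally, let $\hat a=\max\{\widehat A,0\}^{1/p}$. If $a\le\eta$, use $|\hat a-a|\le|\widehat A-a^p|^{1/p}$ and Jensen's inequality. If $a>\eta$, use $|\hat a-a|\le|\widehat A-a^p|/a^{p-1}$. In both cases $\mathbb E|\hat a-a|\le C\eta$. □

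## E. Proofs of Propositions 2 and 3

**Proposition 2(a).** Every product $\langle w,\cdot\rangle\langle v,\cdot\rangle$ with $\|w\|_1,\|v\|_1\le1$ is 2-Lipschitz for $\ell_\infty$ on the cube. The class of all these products thus has $K(t)\le(1+4/t)^d\le(6/t)^d$ for $t\le2$, and $K(t)=0$ beyond. Proposition 1 and its proof give the uniform upper bound.

For the lower bound, flip coordinates so that $w\ge0$. Each $z\in[1/4,1/2]^d$ equals $h(x)x$ for the point $x=z/\sqrt{h(z)}\in\mathcal X$. Let $\mu$ be uniform on the functions $x\mapsto h(x)x_i$. On these points, $d_\mu$ is $\|z-z'\|_1/d$.

A ball of radius $t$ in this metric has volume $(2td)^d/d!\le(2et)^d$. The balls around a maximal $t$-separated set cover $[1/4,1/2]^d$, so $K(t)+1\ge(8et)^{-d}$. Apply Corollary 1.

**Proposition 2(b).** The point $z=h(x)x$ lies in the unit ball. We have $d_\mu(x,x')\le\|\Sigma^{1/2}(z-z')\|$, where $\Sigma=\mathbb E_\mu[v\otimes v]$ has trace at most 1. Sudakov's inequality gives $\log(K(t)+1)\le C/t^2$. Splitting the integral in (3) at a large constant times $1/\sqrt{\log2n}$ yields $r_n\le C/\sqrt{\log2n}$.

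Conversely, choose orthonormal $e_1,\dots,e_q$ orthogonal to $w$, and let $\mu$ be uniform on the corresponding adversaries. By the Gilbert–Varshamov bound, there are at least $e^{q/8}$ vectors $\sigma\in\{\pm1\}^q$ at pairwise Hamming distance greater than $q/4$. The points
$$\frac w2+\frac1{2\sqrt q}\sum_i\sigma_ie_i$$
are then more than $1/(8\sqrt q)$ apart in $d_\mu$. Taking $q=\lceil8\log(N+1)\rceil$ in (3) gives $r_N\ge c/\sqrt{\log2N}$. Conclude with (5). □

**Proposition 3.** Multiplying by $h$ changes the number of patterns by at most a factor 2. So we may compute $\Gamma$ for $\mathcal F$. The uniform measure on $m$ hypotheses puts distinct patterns at distance at least $2/m$, which gives $K(1/m)+1\ge\Gamma(m)$.

Conversely, suppose $q\ge2$ points are more than $t$ apart in $d_\mu$. Draw $m=\lceil4t^{-1}\log q\rceil$ hypotheses from $\mu$. The probability that some pair receives the same pattern is at most $\binom q2(1-t/2)^m<1$. Hence $q\le\Gamma(\lceil4t^{-1}\log q\rceil)$.

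These two inequalities give $\limsup_{t\to0}\log K(t)/\log(1/t)=k^*$. Since $K(D/2)\ge1$, the corresponding exponent of $V$ is $\max\{2,k^*\}$. Apply Theorem 1.

For halfspaces, the classical count is $\Gamma(m)=\sum_{i\le d}\binom mi$, so $k^*=d$.

For the last claim, put $k=2^{v-1}$ and $\mathcal X=\mathbb N^k$. Let $h'_{i,j}(x)$ equal 1 if $x_i=j$, and $-1$ otherwise. Every point is labeled positively by exactly $k$ hypotheses. A shattered set of size $s$ therefore needs $2^{s-1}\le k$, so the VC dimension is at most $v$. Also $\lfloor m/k\rfloor^k\le\Gamma(m)\le\sum_{i\le k}\binom mi$, so $k^*=k$. □
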